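# Bicycle Motions and the Local Observability of Dual-IMU State Estimation with a Freely Rotating Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks on which motions two agents, each carrying an IMU with unknown constant biases, can determine their relative orientation from relative position measurements alone. Earlier analyses omit the biases, treat generic motion, or give sufficient conditions for a linearized model to be unobservable. We give necessary and sufficient conditions for local observability of the noise-free nonlinear model, under three assumptions on a sufficiently smooth motion. The specific force at the target keeps changing direction. One agent rotates freely, meaning that its angular velocity obeys no kinematic constraint. The angular velocity of the other agent is not confined to a line that misses the origin. The relative orientation is then locally unobservable on exactly two families of motions. The first requires an agent that turns about a fixed axis, or not at all. In the second, the agents are related by the bicycle (Bäcklund) transformation known from integrable systems. Bicycle motions exist for every rotation history of the reference, and they can hide the orientation together with both gyroscope biases. The full state is locally unobservable in only one further case, a relative rotation about a fixed axis.

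## I. Introduction

A head-mounted display (HMD) in a car, a drone landing on a ship, and an aircraft in formation all need their pose relative to another moving body. In the Dual-IMU system of Lai, Guo and Wu [1], each of the two agents carries an inertial measurement unit (IMU), and measurements between the agents correct the drift. The hardest case considered there is the one in which only the relative position is measured. The relative orientation must then be inferred by comparing two IMUs whose four biases are all unknown.

For this case, [1] proves observability under general motion and tabulates special motions on which the linearized system has unobservable directions. It sorts these motions into those that hide the orientation and those that hide only biases. A designer also needs the converse, a guarantee that a motion outside the list is safe. A Lie-derivative rank test cannot give this, because it concerns some input and not the given one. Exhibiting null vectors cannot give it either.

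In this paper, we prove such a converse when one agent rotates freely. The list turns out to need a family of a new kind. In every entry of [1] that hides the orientation, the reference rotates about at most one axis. In the new family, its rotation is arbitrary. The contributions are:

- We determine exactly which motions make the relative orientation locally unobservable, and exactly which do so for the full state (Theorem 1). We assume constant biases, one freely rotating agent, a target specific force that keeps changing direction, and a second angular velocity that is not confined to a line missing the origin.
- We introduce *bicycle motions*, give their indistinguishable states in closed form, and construct them for every rotation history of the reference.
- Under the same assumptions, we show that both gyroscope biases are locally observable unless the IMUs are co-located throughout the free rotation. For an HMD in a turning vehicle, the classification reduces to a single test.
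- We show that a null direction of the linearized system need not correspond to any actual local ambiguity.

## II. Related Work

Observability under generic motion is usually established with the rank condition of Hermann and Krener [2]. Martinelli [3] showed that all four biases belong to the observable state of two IMU-equipped agents with a bearing measurement, and [1] did so for position measurements. Special motions are usually studied through null vectors of the linearized system, as in Wu et al. [4] and in [1]. Kelly et al. [5] instead constructed exact families of indistinguishable states, for one IMU with delayed measurements.

Guarantees along a given motion are known when there are no biases. Kok et al. [6] showed that the relative orientation of two jointed IMUs is determined whenever the specific force at the joint and its derivative are linearly independent. Melis et al. [7] proved uniform observability of the Dual-IMU system under persistent excitation of the target's specific force, and left biases to future work. Our assumption (A1) is the condition of [6], and Appendix C starts from their observation that these two vectors fix the orientation.

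The bicycle correspondence of space curves is a Darboux–Bäcklund transformation; see Bor, Levi, Perline and Tabachnikov [8]. Its description by a matrix with one pair of simple poles is classical [9]. Our Lemma 2 uses a form of the classical squared-eigenfunction identity, and Lemma 3 is in the spirit of the orbit theorem [10].

To our knowledge, none of these works gives necessary and sufficient conditions on the motion of two biased IMUs, or connects bias estimation with the bicycle transformation.

## III. Dual-IMU State Estimation

### A. System State and Dynamic Model

Agent 1 is the reference and agent 2 is the target. Their global poses $(R_n,x_n)\in SO(3)\times\mathbb R^3$ are of class $C^r$, with $r\ge4$, on $\mathcal T=[0,T]$. The body angular velocities and specific forces are defined by $\dot R_n=R_n[\omega_n]_\times$ and $a_n=R_n^T(\ddot x_n-g)$. IMU $n$ reports $\omega_n+b_{g_n}$ and $a_n+b_{a_n}$. As in the observability analysis of [1], there is no noise and the biases are constant.

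The state consists of the four biases and
$$p=R_1^T(x_2-x_1),\qquad v=R_1^T(\dot x_2-\dot x_1),\qquad C=R_1^TR_2 .$$
These evolve by
$$\dot p=v-\omega_1\times p,\qquad \dot v=Ca_2-a_1-\omega_1\times v,\qquad \dot C=C[\omega_2]_\times-[\omega_1]_\times C. \tag{1}$$
The measurement is $p(t)$ for $t\in\mathcal T$. We write $f=R_2a_2$ for the target's specific force in the global frame, and $\operatorname{Rot}(N,\theta)$ for the rotation by $\theta$ about a unit vector $N$.

### B. Indistinguishable States

An initial state is *indistinguishable* from the true one if, driven by the same IMU readings, it produces the same $p$ on $\mathcal T$. A quantity is *locally observable* if its trajectory is the same for all indistinguishable states in some neighborhood of the true state.

Write the biases of another state as $b_{g_n}-\delta_n$ and $b_{a_n}-e_n$, and its orientation as $\hat C(t)$. Put $\sigma=(\delta_1,\delta_2,e_1,e_2)$. Indistinguishable states correspond exactly to the solutions of
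$$\dot{\hat C}=\hat C[\omega_2+\delta_2]_\times-[\omega_1+\delta_1]_\times\hat C, \tag{2}$$
$$\hat C(a_2+e_2)=Ca_2+e_1+Q(\delta_1), \tag{3}$$
where
$$Q(\delta)=2\delta\times\dot p+\delta\times(\omega_1\times p)+\omega_1\times(\delta\times p)+\delta\times(\delta\times p). \tag{4}$$
In terms of the orientation error $W=R_1\hat CR_2^T$, these equations read
$$\dot WW^T=[WR_2\delta_2-R_1\delta_1]_\times, \tag{5}$$
$$W(f+R_2e_2)=f+R_1e_1+R_1Q(\delta_1). \tag{6}$$
They are derived in Appendix A.

## IV. Nonlinear Observability Analysis under Free Rotation

### A. Free Rotation

A kinematic constraint on a rotation is a relation $\alpha\cdot\omega=\beta$ whose coefficients depend on the configuration. To make this precise, consider the solutions of
$$\dot\Phi=\Phi[\omega_n+\delta]_\times,\qquad \Phi(0)=I,\qquad n=1,2,\quad \delta\in\mathbb R^3 .$$
These are the attitudes obtained by integrating either gyroscope with any bias. Let $\mathcal A$ be the real algebra of functions of time generated by their entries, the components of $p$, and the constants. It contains the entries of $R_1$ and $R_2$, and all its elements are $C^r$.

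**Definition 1.** Agent $j$ *rotates freely* on an interval $\mathcal J\subset\mathcal T$ if the following holds. Whenever $\alpha\in\mathcal A^3$ and $\beta\in\mathcal A$ satisfy $\alpha\cdot\omega_j=\beta$ on a subinterval of $\mathcal J$, the vector $\alpha$ vanishes on that subinterval.

Intervals always have positive length. Under an integrated-white-noise motion prior, free rotation holds almost surely.

**Proposition 1.** Suppose that the $(r-1)$th derivative of $\omega_j$ is a three-dimensional Brownian motion on $\mathcal J$. Then, almost surely, agent $j$ rotates freely on $\mathcal J$ for every $C^r$ choice of the other rotation and of both translations.

The proof is in Appendix B. The remaining nine degrees of freedom may be chosen with full knowledge of $\omega_j$.

### B. Special Motions

**Definition 2.** A motion is

- *hinged* if $C\xi_2=\xi_1$ for some constant unit vectors $\xi_1,\xi_2$;
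- *single-axis* if, for some agent $n$ and some constant unit vector $\xi$, both $R_n\xi$ and $\xi\times R_n^Tf$ are constant;
- a *bicycle motion* if there are constant vectors $d_1,d_2,c_1,c_2$, a constant angle $\psi\in(0,2\pi)$ and a $C^1$ unit vector $N(t)$ such that $p\times d_1=0$ and the vectors
$$D_n=R_nd_n,\qquad B_1=R_1\big(c_1+p\times(\omega_1\times d_1)\big),\qquad B_2=R_2c_2$$
satisfy
$$\begin{aligned}D_2&=\operatorname{Rot}(N,\psi)D_1,&\qquad \dot N&=D_1-D_2,\\ B_2&=\operatorname{Rot}(N,\psi)B_1,&\qquad f\times N&=B_1-B_2.\end{aligned} \tag{7}$$

Each condition is required on all of $\mathcal T$ unless another interval is named.

### C. Necessary and Sufficient Conditions

We make three assumptions.

- **(A1)** $f\times\dot f\neq0$ at every $t\in\mathcal T$.
- **(A2)** One agent rotates freely on an interval $\mathcal J$. Either $\mathcal J=\mathcal T$, or the motion is not hinged on $\mathcal J$.
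- **(A3)** The angular velocity of the other agent does not remain, throughout $\mathcal T$, on one straight line that misses the origin.

The free agent may be either one, and $\mathcal J$ may be arbitrarily short. Assumption (A3) allows the other agent not to rotate, or to yaw at any nonconstant rate. It excludes, for example, a constant nonzero spin lasting the whole record.

**Theorem 1.** Assume (A1)–(A3).

**(a)** The relative orientation fails to be locally observable if and only if the motion is single-axis or a bicycle motion.

**(b)** The full state fails to be locally observable if and only if the motion is single-axis, a bicycle motion, or hinged.

**(c)** If $p$ does not vanish identically on $\mathcal J$, both gyroscope biases are locally observable.

The "if" parts need none of the assumptions and are verified in Appendix A. The rest is proved in Appendices C–E, along the following lines. A local ambiguity extends to a complex algebraic curve of biases. Free rotation forces $\hat C(t)$ to have one and the same real limit wherever the free agent's biases become infinite on this curve. If these biases vary at all, the curve must then be a straight line, and $\hat C$ must be a Darboux matrix.

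## V. Unobservable Directions under Special Motions

Table I gives an exact one-parameter family of indistinguishable states for each special motion. In it,
$$\lambda(\theta)=-\frac{2\sin(\theta/2)\,\sin(\psi/2)}{\sin\big((\theta+\psi)/2\big)} . \tag{8}$$

**Table I. Indistinguishable states** (bias shifts that are not listed are zero)

| Motion | Orientation error $W$ | Bias shifts |
|---|---|---|
| Hinged | $I$ | $e_1=s\xi_1,\ e_2=s\xi_2$ |
| Single-axis, $n=1$ | $\operatorname{Rot}(R_1\xi,\theta)$ | $e_1=(\operatorname{Rot}(\xi,\theta)-I)R_1^Tf$ |
| Single-axis, $n=2$ | $\operatorname{Rot}(R_2\xi,-\theta)$ | $e_2=(\operatorname{Rot}(\xi,\theta)-I)R_2^Tf$ |
| Bicycle | $\operatorname{Rot}(N(t),\theta)$ | $\delta_n=\lambda(\theta)d_n,\ e_n=\lambda(\theta)c_n$ |

- **Hinged motions.**
  - *Physical Quantity:* the accelerometer bias common to both IMUs along the hinge.
  - *Interpretation:* the two shifts cancel in the relative acceleration. This is the composite bias direction found in [1].

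- **Single-axis motions.**
  - *Physical Quantity:* the orientation about the fixed axis, coupled with one accelerometer bias.
  - *Interpretation:* seen from agent $n$, the target's specific force varies only along $\xi$. Turning it about $\xi$ adds a constant, which looks like a bias. This includes the straight-line case of [1].

- **Bicycle motions.**
  - *Physical Quantity:* a constant angle about the moving axis $N(t)$, coupled with up to four biases.
  - *Interpretation:* by (7),
  $$\dot N=(1-\cos\psi)\big(D_1-(N\cdot D_1)N\big)-\sin\psi\;N\times D_1 ,$$
  so $N$ trails a body axis of the reference with a first-order lag. Two curves with velocities $D_1$ and $D_2$ can be placed so that their difference is $N$. For $\psi=\pi$, they are two front tracks of a bicycle that share one rear track [8]. The gyroscope bias plays the role of the spectral parameter. When all four constant vectors vanish, we recover the familiar heading ambiguity about a force of fixed direction, which (A1) excludes.

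## VI. Examples

### A. A Bicycle Motion for Every Reference Rotation

Take any $C^r$ rotation $R_1(t)$, any $d\ne0$, and any $\psi\in(0,2\pi)$. Solve
$$\dot N=\big(I-\operatorname{Rot}(N,\psi)\big)R_1d$$
on the unit sphere, with $N(0)$ not parallel to $R_1(0)d$. Set
$$R_2=\operatorname{Rot}(N,\psi)R_1,\qquad x_1=x_2,\qquad \ddot x_2=g+\|g\|N .$$
This is a bicycle motion with $d_1=d_2=d$ and $c_1=c_2=0$. Neither the orientation nor either gyroscope bias is locally observable.

Assumption (A1) holds if $T$ is small enough. By (9) below,
$$\omega_2=\omega_1-2(1-\cos\psi)(R_1^TN)\times d ,$$
so $\omega_2-\omega_1$ is $C^r$. If $\omega_1$ is as in Proposition 1, Appendix B shows that *both* agents rotate freely. Then (A2) and (A3) hold and the motion is not single-axis. The bicycle family therefore cannot be omitted from Theorem 1(a).

### B. An HMD in a Turning Vehicle

**Corollary 1.** Assume (A1). Suppose that the reference turns about a fixed axis $\xi$ at a nonconstant rate, and that the target rotates freely on some interval. Then the full state is locally observable if and only if $\xi\times R_1^Tf$ is not constant.

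On level ground, the test is that the horizontal specific force at the HMD, in vehicle axes, must vary. The proof is in Appendix F.

### C. A False Alarm of the Linearized Test

Let the $(r-1)$th derivatives of $\omega_1$ and $\omega_2$ be independent Brownian motions, and let $p$ be any $C^r$ curve with $p(0)\neq0$. Fix $\beta\ne0$ and choose the target's translation so that $\dot f=R_2\beta$, with $f(0)\times\dot f(0)\ne0$. Take $T$ small enough for (A1).

Linearize (5)–(6) with $W=I+[\vartheta]_\times$. Then $\vartheta=f$ and $\delta_2=\beta$, with the other shifts zero, solve the linearized equations. The observability matrix used in [1] is thus rank deficient. Nevertheless, the full state is almost surely locally observable (Appendix F).

## VII. Conclusions

Under (A1)–(A3), we determined all motions on which the position-only Dual-IMU system with constant biases is locally unobservable. Single-axis and bicycle motions hide the orientation, and the remaining hinged motions hide only biases. Rich rotation of both agents is therefore not a guarantee by itself, because the agents may be Bäcklund transforms of one another.

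The results are local and noise-free. They do not exclude distant indistinguishable states. They also do not cover motions that violate an assumption, such as two ground robots of which neither rotates freely.

## VIII. Appendix

### Appendix A: Derivation of the Equations and Verification of Table I

An indistinguishable state has velocity $\hat v=\dot p+(\omega_1+\delta_1)\times p=v+\delta_1\times p$. Substituting this into its velocity equation and subtracting the true one gives (3). Its orientation equation is (2). These steps are reversible. Equations (5)–(6) follow by substituting $\hat C=R_1^TWR_2$.

In the first three rows of Table I, $W$ and the shifts are constant in time by Definition 2, and (5)–(6) hold by inspection.

For the last row, identify $N^\perp$ with $\mathbb C$ so that $N\times$ is multiplication by $i$. Write $V_\perp$ for the projection of $V$ onto $N^\perp$. For $W=\operatorname{Rot}(N,\theta)$ and $z=e^{i\theta}$, Rodrigues' formula gives
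$$\dot WW^T=[\gamma]_\times,\qquad N\cdot\gamma=\dot\theta,\qquad \gamma_\perp=-i(z-1)\dot N. \tag{9}$$
Formula (8) becomes
$$\lambda=\frac{i(z-1)(e^{i\psi}-1)}{ze^{i\psi}-1}. \tag{10}$$
Since $p\times d_1=0$, we have $Q(\lambda d_1)=\lambda\,p\times(\omega_1\times d_1)$. For constant $\theta$, equations (5)–(6) are therefore
$$\gamma=\lambda(WD_2-D_1),\qquad (W-I)f=\lambda(B_1-WB_2). \tag{11}$$
By (7), all components along $N$ vanish. The perpendicular components are
$$-i(z-1)\dot N=\lambda(ze^{i\psi}-1)D_{1\perp},\qquad (z-1)f_\perp=-\lambda(ze^{i\psi}-1)B_{1\perp}.$$
Both follow from (10), because (7) gives $\dot N=(1-e^{i\psi})D_{1\perp}$ and $f_\perp=i(1-e^{i\psi})B_{1\perp}$.

Each family tends to the true state as its parameter tends to zero. This proves the "if" parts of Theorem 1. ∎

### Appendix B: Proof of Proposition 1

Let $\omega$ take values in $\mathbb R^m$, and let $V=\omega^{(r-1)}$ be a Brownian motion. By Lévy's theorem, almost surely the sums $\sum\Delta V\Delta V^T$ along dyadic partitions converge, on every subinterval, to its length times the identity. Fix such a path. For every continuous $\alpha$ and every subinterval, it follows that
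$$\sum_l\big(\alpha(t_l)\cdot\Delta V_l\big)^2\to\int\|\alpha\|^2dt .$$

Suppose that $\alpha\cdot\omega=\beta$ on a subinterval, with $\alpha$ and $\beta$ of class $C^r$. Differentiating $r-1$ times shows that $\alpha\cdot V$ is $C^1$. Hence
$$\alpha(t_l)\cdot\Delta V_l=\Delta(\alpha\cdot V)_l-\Delta\alpha_l\cdot V(t_{l+1})=O(\Delta t).$$
The sums tend to zero, so $\alpha=0$ on the subinterval. Since $\mathcal A\subset C^r$, the proposition follows. ∎

### Appendix C: Reduction to an Algebraic Curve

In Appendices C–E we assume (A1)–(A3). The free agent is $j$ and the other agent is $k$.

On $\mathbb C^3$, the dot product is bilinear and $\|\cdot\|$ is the Hermitian norm. A vector $\ell$ is *null* if $\ell\cdot\ell=0$. We use two elementary facts.

- **(N1)** Orthogonal null vectors are parallel.
- **(N2)** If $\ell\ne0$ is null, then $\operatorname{Re}\ell$ and $\operatorname{Im}\ell$ are orthogonal and of equal length. A real curve $y(t)$ with $\ell\cdot y$ constant therefore stays on a line parallel to $\operatorname{Re}\ell\times\operatorname{Im}\ell$.

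Put $w=a_2+e_2$, $u=Ca_2+e_1+Q(\delta_1)$ and $\nabla_n=\frac d{dt}+[\omega_n+\delta_n]_\times$. Define
$$F_1=[\,u,\ \nabla_1u,\ u\times\nabla_1u\,],\qquad F_2=[\,w,\ \nabla_2w,\ w\times\nabla_2w\,].$$
These matrices are polynomial in $\sigma$ and $C^1$ in $t$. Every solution of (2)–(3) satisfies $\hat CF_2=F_1$.

At $\sigma=0$ we have $\det F_2=\|f\times\dot f\|^2$. By (A1), $F_2$ is invertible on all of $\mathcal T$ for $\sigma$ in a small ball. For such $\sigma$, a solution exists exactly when $F_1F_2^{-1}$ is a rotation satisfying (2) at every $t$, and then $\hat C=F_1F_2^{-1}$. After clearing denominators, these are polynomial equations in $\sigma$. By Hilbert's basis theorem, finitely many of them suffice. The further conditions $\hat C\equiv C$ and $\delta_1=\delta_2=0$ are algebraic as well.

The Nash curve selection lemma [11, Prop. 8.1.13] states the following. If $0$ lies in the closure of a semialgebraic set, there is an analytic arc $\sigma(\tau)$ with algebraic components and $\sigma(0)=0$ that lies in the set for small $\tau>0$. Hence, if the orientation is not locally observable, there is such an arc of solutions with $\hat C\not\equiv C$ for $\tau>0$. If a gyroscope bias is not locally observable, there is one with $(\delta_1,\delta_2)\ne0$ for $\tau>0$. Fix an arc of either kind.

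Its components generate a field $K$ of transcendence degree one over $\mathbb R$. This is the field of real meromorphic functions on a compact connected Riemann surface $X$ with a conjugation $P\mapsto\bar P$. The arc lifts to real points of $X$ and starts at a point $o$.

We regard $\sigma$ and $\hat C(t)=F_1F_2^{-1}$ as meromorphic functions on $X$. Equations (2)–(6), $\hat C^T\hat C=I$ and $\det\hat C=1$ hold identically. A function without poles equals its value at $o$, where $\sigma=0$ and $\hat C=C$. The letter $\zeta$ denotes a local coordinate centered at the point under discussion.

**Lemma 1.** The entries of $\hat C(t)$, $t\in\mathcal T$, lie in a finite-dimensional real subspace of $K$. Their coordinates, as functions of $t$, belong to $\mathcal A$. Away from the poles of $(\delta_1,\delta_2)$, the pole order of $\hat C(t)$ does not depend on $t$.

*Proof.* Let $\dot\Phi_n=\Phi_n[\omega_n+\delta_n]_\times$ with $\Phi_n(0)=I$. This matrix is orthogonal, and holomorphic away from the poles of $\delta_n$. The identity
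$$\hat C(t)=\Phi_1(t)^T\hat C(0)\Phi_2(t)$$
holds on the arc and extends by analytic continuation. This proves the last claim.

The entries of $F_1\operatorname{adj}F_2$ and the nonzero function $\det F_2$ lie in a fixed finite-dimensional subspace of $K$. So the pole order of $\hat C(t)$ is also bounded, uniformly in $t$, at the finitely many poles of $(\delta_1,\delta_2)$. Functions with bounded polar divisor form a finite-dimensional space. Coordinates on it are linear combinations of values at finitely many points of the arc. By the displayed identity, these values of $\hat C$ have entries in $\mathcal A$. ∎

**Lemma 2.** Put $\Omega=\omega_k+\delta_k$. If $\delta_j$ is regular at $P$, then $\Omega\cdot\Omega$ is regular at $P$ for every $t\in\mathcal T$.

*Proof.* Transposing (2) if necessary, assume $j=2$. Fix a nonzero null vector $y_0$. Then $y=\hat C\Phi_2^Ty_0$ is null and meromorphic near $P$, and $\dot y=y\times\Omega$.

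For a constant null vector $\nu$, put $\eta=\nu\cdot y$. The Gram determinant of $\nu,y,\Omega$ gives
$$\dot\eta^2=2\eta(\nu\cdot\Omega)(y\cdot\Omega)-\eta^2\,\Omega\cdot\Omega .$$
Differentiating $\eta$ twice gives
$$\ddot\eta=(\nu\cdot\Omega)(y\cdot\Omega)-\eta\,\Omega\cdot\Omega+\nu\cdot(y\times\dot\omega_k).$$
Therefore
$$\eta^2\,\Omega\cdot\Omega=\dot\eta^2-2\eta\ddot\eta+2\eta\,\nu\cdot(y\times\dot\omega_k). \tag{12}$$

Given any time interval, multiply $y$ by a power of $\zeta$ so that it is regular at $P$ throughout the interval and nonzero at $P$ at some time $t$ in it. Choose $\nu$ with $\eta(t,P)\ne0$. By (12), $\Omega\cdot\Omega$ is regular at $P$ at that time. Such times are dense, and the Laurent coefficients of $\Omega\cdot\Omega$ are continuous in $t$. ∎

### Appendix D: Consequences of Free Rotation

In this appendix, $t\in\mathcal J$. Let $L\subset K$ be the real span of the entries of $\hat C(t)$ over these times. Let $\kappa_P\ge0$ be the largest pole order at $P$ of an element of $L$.

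We write the arguments for $j=2$. For $j=1$, replace $\hat C$ by $\hat C^T$ and exchange the indices.

**Lemma 3.** Let $F$ be a polynomial on the real vector space $L^{3\times3}$ that is *left-invariant*, meaning that $F(GY)=F(Y)$ for all $G\in SO(3)$. If $F(\hat C(t))$ is constant on $\mathcal J$, then $F(\hat C(t)G)=F(\hat C(t))$ for all $G\in SO(3)$.

*Proof.* Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be the standard basis, and put $(T_lF)(Y)=dF_Y(Y[\varepsilon_l]_\times)$. This is again a left-invariant polynomial.

By (2), the matrix $Z=\hat C[\delta_2]_\times-[\delta_1]_\times\hat C$ lies in $L^{3\times3}$. Evaluation on the arc shows that its coordinates belong to $\mathcal A$. Left-invariance removes the term in $\omega_1$ from the derivative, so
$$0=\tfrac{d}{dt}F(\hat C)=dF_{\hat C}(Z)+\sum_l\omega_{2,l}\,(T_lF)(\hat C).$$
Free rotation gives $(T_lF)(\hat C)=0$ on $\mathcal J$.

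Repeating the argument, every iterated derivative of the analytic function $G\mapsto F(\hat C(t)G)$ vanishes at $I$. Since $SO(3)$ is connected, this function is constant. ∎

**Lemma 4.** Let $\ell,\ell'\in\mathbb C^3$ be nonzero and let $M\in\mathbb C^{3\times3}$. If $(G\ell')^TM(G\ell)$ agrees on $SO(3)$ with an affine function of the entries of $G$, then $M+M^T$ is a multiple of $I$.

*Proof.* The function equals $\operatorname{tr}(MG\ell\ell'^TG^T)$. Split $\ell\ell'^T$ into a scalar part, a skew part, and a traceless symmetric part $\Sigma$. The first two contribute affine functions of $G$. Moreover $\Sigma\neq0$, because $\ell\ell'^T+\ell'\ell^T$ is nonzero and has rank at most two.

So $\operatorname{tr}(MG\Sigma G^T)$ is affine. It is also a matrix coefficient of the five-dimensional irreducible representation of $SO(3)$. Affine functions are sums of coefficients of the representations of dimensions one and three, so it vanishes by Schur orthogonality. By irreducibility, $\operatorname{tr}(M\Sigma')=0$ for every traceless symmetric $\Sigma'$. ∎

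Call a pair $(h_1,h_2)\in K^3\times K^3$ *balanced* if $\hat Ch_2-h_1$ and $\hat C^Th_1-h_2$ have pole order at most $\kappa_P$, at every $P$ and every $t\in\mathcal J$.

The pair $(\delta_1,\delta_2)$ is balanced. To see this, write $\dot{\hat C}\hat C^T=[\chi]_\times$. Then
$$\hat C\delta_2-\delta_1=\chi-\hat C\omega_2+\omega_1,\qquad \chi\chi^T=\tfrac12\operatorname{tr}\big(\dot{\hat C}\dot{\hat C}{}^T\big)I-\dot{\hat C}\dot{\hat C}{}^T .$$
Since $\dot{\hat C}\in L^{3\times3}$, the vector $\chi$ has pole order at most $\kappa_P$. The same argument applies to $\hat C^T$. By (3), the pair $(e_1,e_2)$ is balanced whenever $Q(\delta_1)=0$ on $\mathcal J$.

**Lemma 5.** Take one or more balanced pairs. Let $S$ be the set of all poles of their members $h_j$, and suppose that $S\ne\emptyset$. Then $\hat C(t)$ is regular on $S$ and takes one real value $H(t)\in SO(3)$ at all points of $S$. For each pair, $Hh_2-h_1$ is regular on $S$.

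*Proof.* Let $h_2=\zeta^{-m}(\ell+\ell^{(1)}\zeta+\cdots)$ at $P$, with $m\ge1$ and $\ell\ne0$.

*Regularity.* For $Y\in L^{3\times3}$, let $Y_P$ be its coefficient of $\zeta^{-\kappa_P}$. By balance, $\hat C_P\ell$ equals a Laurent coefficient of $h_1$, so it is constant in time. Lemma 3, applied to $\|Y_P\ell\|^2$, shows that $\|\hat C_PG\ell\|^2$ does not depend on $G$. By Lemma 4, $M+M^T$ is a multiple of $I$ for $M=\hat C_P^*\hat C_P$.

Suppose that $\kappa_P>0$. Orthogonality gives $\hat C_P^T\hat C_P=0$, so $\hat C_P$ has rank at most one by (N1). Then $M+M^T$ has rank at most two and must vanish. Taking the trace gives $\hat C_P=0$ for all $t$, contrary to the definition of $\kappa_P$. Hence $\kappa_P=0$.

*A common value.* Let $P'$ be any point of $S$, with leading coefficient $\ell'$. The product $\hat C(P')\ell'\cdot\hat C(P)\ell$ is constant in time. Apply Lemma 3 to its real and imaginary parts. By Lemma 4, the complex rotation $M=\hat C(P')^T\hat C(P)$ has the form $\mu I+[y]_\times$.

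The equation $M^TM=I$ makes $yy^T$ a multiple of $I$, so $y=0$. Then $\mu^2=\mu^3=1$, so $M=I$. Taking $P'=\bar P$ shows that the common value $H$ is real.

*Order of contact.* Suppose that at some time
$$\hat C=H\big(I+\zeta^q[c]_\times+\cdots\big),\qquad c\ne0,\quad 1\le q<m .$$
The first nonzero correction is skew by orthogonality. The coefficient of $\zeta^{q-m}$ in $\hat Ch_2$ equals that in $h_1$, so its squared norm is constant in time. By Lemma 3,
$$\|G\ell^{(q)}+c\times G\ell\|^2=\|\ell^{(q)}\|^2+2\operatorname{Re}\Big(c\cdot G\big(\ell\times\overline{\ell^{(q)}}\big)\Big)+\|c\|^2\|\ell\|^2-|\bar c\cdot G\ell|^2$$
does not depend on $G$. Thus $|\bar c\cdot G\ell|^2$ is affine in $G$. By Lemma 4, $c\bar c^T+\bar cc^T$ is a multiple of $I$. This is impossible for a nonzero matrix of rank at most two.

Hence $(\hat C-H)h_2$ is regular at $P$, and by balance so is $Hh_2-h_1$. At a point of $S$ where this $h_2$ has no pole, the same conclusion follows directly from balance and $\kappa_P=0$. ∎

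**Lemma 6.** Let $H$ be as in Lemma 5.

(i) Let $d_1,d_2$ be nonzero constant real vectors with $Hd_2=d_1$ on $\mathcal J$. Let $n\in\{1,2\}$ and $\alpha\in\mathcal A^3$. If $\alpha\cdot(\omega_n\times d_n)$ agrees on $\mathcal J$ with an element of $\mathcal A$, then $\alpha\times d_n=0$ on $\mathcal J$.

(ii) Neither $\omega_1$ nor $\omega_2$ stays on a straight line during $\mathcal J$.

*Proof.* The constant Laurent term of (2) at a point of $S$ is
$$\dot H=H[\omega_2]_\times-[\omega_1]_\times H+\Lambda .$$
By Lemma 1, $H$ and $\Lambda$ have entries in $\mathcal A$. Since $\dot Hd_2=0$,
$$H(\omega_2\times d_2)-\omega_1\times d_1=-\Lambda d_2\in\mathcal A^3 . \tag{13}$$
For the free agent, (i) is Definition 1. For the other agent, (13) reduces it to that case, with $H^T\alpha$ in place of $\alpha$.

For (ii), regularity of $Hh_2-h_1$ shows that $H$ maps the leading coefficient of $h_2$ to that of $h_1$. Their real or imaginary parts give vectors $d_1,d_2$ as in (i). Suppose that $\omega_n$ stays on a line with direction $\xi$. Choose a constant $\alpha$ that is orthogonal to $\xi\times d_n$ and not parallel to $d_n$. Then $\alpha\cdot(\omega_n\times d_n)$ is constant, contradicting (i). ∎

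### Appendix E: Proof of Necessity in Theorem 1

We begin with an observation.

(∗) *If a solution with $\sigma\ne0$ has $\hat C=C$ on an interval, the motion is hinged there.* Indeed, (2) gives $C\delta_2=\delta_1$. If both of these vanish, (3) gives $Ce_2=e_1$.

Part (b) therefore follows from (a). We prove (c) in Steps 1–2 and (a) in Steps 1–7.

**1) The gyroscope shifts.** Suppose first that $\delta_j\equiv0$. By Lemma 2, $\Omega\cdot\Omega$ has no poles, so
$$2\,\omega_k(t)\cdot\delta_k=-\delta_k\cdot\delta_k\qquad(t\in\mathcal T).$$
If $\delta_k\not\equiv0$, its values on the arc are infinitely many points of a sphere. Two of them are linearly independent. They confine $\omega_k$ to a line missing the origin, contrary to (A3). So $\delta_k\equiv0$ as well.

Now suppose that $\delta_j\not\equiv0$. Then $\delta_j$ has a pole, and Lemma 5 applies to $(\delta_1,\delta_2)$. Suppose that $\delta_k$ has a pole outside $S$, with leading coefficient $\ell$. Lemma 2 gives $\ell\cdot\ell=0$. Subtracting the values of $\Omega\cdot\Omega$ at two times shows that $\ell\cdot\omega_k$ is constant. By (N2), this contradicts Lemma 6(ii). So $H\delta_2-\delta_1$ has no poles, and
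$$H\delta_2=\delta_1\quad\text{on }\mathcal J. \tag{14}$$

**2) A nonzero gyroscope shift forces $p=0$ on $\mathcal J$.** Let $\delta_j\not\equiv0$. By (14), $Q(\delta_1)$ has poles only on $S$. It vanishes at $o$, so it is determined linearly by its principal parts. Since $\hat C$ is regular on $S$, (3) shows that these are the principal parts of $\hat Ce_2-e_1$. By Lemma 1, the value of $Q(\delta_1)$ at any point of the arc agrees on $\mathcal J$ with an element of $\mathcal A^3$.

Let $(d_1,d_2)$ be a nonzero value of $(\delta_1,\delta_2)$ on the arc. By (4),
$$d_1\cdot Q(d_1)=(p\times d_1)\cdot(\omega_1\times d_1).$$
Lemma 6(i) gives $(p\times d_1)\times d_1=0$, so $p\times d_1=0$ on $\mathcal J$. It follows that $Q(d_1)=p\times(\omega_1\times d_1)$.

For any constant vector $b$ we now have $b\cdot Q(d_1)=(b\times p)\cdot(\omega_1\times d_1)$. Lemma 6(i) gives $(b\times p)\times d_1=0$ for every $b$. Hence $p=0$ on $\mathcal J$, which proves (c).

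In all cases $Q(\delta_1)=0$ on $\mathcal J$, so both pairs are balanced. From now on, the arc has $\hat C\not\equiv C$, and $S$ is the set of poles of $(\delta_j,e_j)$.

**3) If $S$ is empty, the motion is single-axis.** Here $\delta_j=e_j=0$, and $\delta_k=0$ by Step 1. By (5), $W$ is constant in time. By (6), $f+R_ke_k=W^{\pm1}f$ on $\mathcal T$. Thus
$$(f+R_ke_k)(t)\cdot(f+R_ke_k)(t')=f(t)\cdot f(t')\qquad(t,t'\in\mathcal T).$$
Since $\sigma$ is nonconstant, $e_k$ has a pole. Its leading coefficient $\ell$ satisfies $R_k(t)\ell\cdot R_k(t')\ell=0$. By (N1), the null vectors $R_k(t)\ell$ are all parallel. So $R_k\xi$ is constant, where $\xi$ is the unit vector along $\operatorname{Re}\ell\times\operatorname{Im}\ell$.

Taking $t=t'$ gives $2(R_k^Tf)\cdot e_k=-e_k\cdot e_k$. Hence $\ell\cdot R_k^Tf$ is constant in time. By (N2), $\xi\times R_k^Tf$ is constant.

It remains to show that $S\neq\emptyset$ gives a bicycle motion.

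**4) The accelerometer shifts.** Apply Lemma 5 to both pairs. Equation (14) still holds, trivially so if the gyroscope shifts vanish.

Suppose that $e_k$ has a pole $P\notin S$, with leading coefficient $\ell$. Both $\delta_1$ and $\delta_2$ are regular at $P$. On $\mathcal J$ we have
$$u\cdot u=w\cdot w,\qquad \nabla_1u\cdot\nabla_1u=\nabla_2w\cdot\nabla_2w .$$
In each identity, the side belonging to agent $j$ is regular at $P$. The leading terms of the other sides give $\ell\cdot\ell=0$ and
$$0=(\Omega(P)\times\ell)\cdot(\Omega(P)\times\ell)=-(\Omega(P)\cdot\ell)^2 .$$
So $\ell\cdot\omega_k$ is constant on $\mathcal J$, contradicting Lemma 6(ii). Therefore $He_2-e_1$ has no poles, and
$$He_2=e_1\quad\text{on }\mathcal J. \tag{15}$$

**5) The errors $W$ share an axis.** The matrix $\hat C(t)$ is nonconstant on $X$ for some $t\in\mathcal J$. If $\mathcal J=\mathcal T$, this is the choice of the arc. Otherwise it follows from (∗) and (A2).

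On $\mathcal J$, equation (3) reads $\hat C(a_2+e_2)=Ca_2+e_1$. This is symmetric in the agents, so we may take $j=2$ in this step. Put $E=H^T\hat C$, and let
$$\mathcal U(t)=\mathbb R^3+E(t)\mathbb R^3\subset K^3 .$$
By (15),
$$(E-I)e_2=H^TCa_2-Ea_2\in\mathcal U. \tag{16}$$
Let $\rho$ be the maximum of $\dim_{\mathbb R}\mathcal U(t)$ on $\mathcal J$. It is attained on an interval $\mathcal J'$. Since $\rho>3$, the matrix $E(t)$ is nonconstant for every $t\in\mathcal J'$. We claim that it fixes a nonzero real vector.

If $e_2\equiv0$, then $Ea_2$ is constant on $X$ by (16). It equals $a_2$, because $E=I$ on $S$. By (A1), $a_2\neq0$.

If $e_2\not\equiv0$, fix $P\in S$ and put $E_Y=(\operatorname{Re}Y(P))^TY$ for $Y\in L^{3\times3}$. Consider seven vectors: the columns of $I$, the columns of $E_Y$, and $(E_Y-I)e_2$. They lie in a fixed finite-dimensional real space. The minors of order $\rho+1$ of their coordinate matrix are left-invariant polynomials in $Y$. By (16), these minors vanish at $Y=\hat C(t)$ for all $t\in\mathcal J$.

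By Lemma 3, they also vanish at $Y=\hat C(t)G$, where $E_Y=G^TEG$. For $t\in\mathcal J'$, the first six vectors then span $G^T\mathcal U$, which has dimension $\rho$. The seventh must lie in this span, so
$$(E-I)Ge_2\in\mathcal U\qquad\text{for all }G\in SO(3).$$

Rotations span $\mathbb R^{3\times3}$, so this holds for every real matrix $G$. Let $s$ be a nonconstant component of $e_2$. Then every column of $s(E-I)$ lies in $\mathcal U$. Equivalently, there are real matrices $A,A'$, constant on $X$, with
$$(E-I)(sI+A)=A' .$$
Since $\det(E-I)=0$, the matrix $A'$ has a nonzero real left kernel vector $y$. Since $sI+A$ is invertible over $K$, we get $y^T(E-I)=0$. By orthogonality, $Ey=y$. This proves the claim.

For such a vector, $\hat Cy$ is constant on $X$ and therefore equals $Cy$. So $WR_2y=R_2y$. Thus, for each $t\in\mathcal J'$, the nonconstant function $W(t)$ fixes one real unit vector $N(t)$ on all of $X$.

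**6) The bias curve is a straight line.** Shrink $\mathcal J'$ so that $W(t)\neq I$ throughout it at one fixed point of the arc. Then $N$ can be chosen $C^1$. On the arc, write $W=\operatorname{Rot}(N,\theta)$ and $z=e^{i\theta}$.

At $P\in S$, the matrix $W(P)=R_1HR_2^T$ is a real rotation about $N$. Write it as $\operatorname{Rot}(N,-\psi)$ with $\psi\in[0,2\pi)$. By (14) and (15),
$$R_2\delta_2=\operatorname{Rot}(N,\psi)R_1\delta_1,\qquad R_2e_2=\operatorname{Rot}(N,\psi)R_1e_1 . \tag{17}$$
Equations (5), (9) and (17) give $\dot\theta=N\cdot(R_2\delta_2-R_1\delta_1)=0$. So $\cos\theta$ and $\sin\theta$ are time-independent elements of $K$. Evaluating them at $P$ shows that $\psi$ is constant in time.

The perpendicular components of (5)–(6) on $\mathcal J'$ are
$$-i(z-1)\dot N=(ze^{i\psi}-1)(R_1\delta_1)_\perp,\qquad (z-1)f_\perp=-(ze^{i\psi}-1)(R_1e_1)_\perp . \tag{18}$$
If $\psi=0$, divide by $z-1$ and let $\tau\to0$. This gives $\dot N=0$ and $f_\perp=0$, contradicting (A1). So $\psi\in(0,2\pi)$.

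Define $\lambda$ by (10). By (18), the vectors $(R_1\delta_1/\lambda)_\perp$ and $(R_1e_1/\lambda)_\perp$ do not vary along the arc. Moreover,
$$\dot N=(R_1\delta_1-R_2\delta_2)/\lambda ,$$
so $\dot N$ agrees on $\mathcal J'$ with an element of $\mathcal A^3$.

Suppose that $(\delta_1,\delta_2)/\lambda$ or $(e_1,e_2)/\lambda$ takes two different values, with difference $(b_1,b_2)$. Then $R_1b_1$ is parallel to $N$, and $R_2b_2=R_1b_1\ne0$ by (17). After rescaling, $N=R_jb_j$. Hence $\omega_j\times b_j=R_j^T\dot N$ agrees on $\mathcal J'$ with an element of $\mathcal A^3$. This contradicts free rotation. Therefore
$$\sigma=\lambda\,(d_1,d_2,c_1,c_2)$$
for constant real vectors $d_1,d_2,c_1,c_2$.

**7) Extension to all of $\mathcal T$.** We now have $K=\mathbb R(\lambda)$. By (10), $z$ is a Möbius function of $\lambda$. So $X$ is the $z$-sphere, and its real points form the unit circle. The only pole of $\sigma$ is $z=e^{-i\psi}$, which lies on that circle.

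For every $t$, the matrix $W(t)$ is a real rotation on the circle, so it has no pole there. For $t\in\mathcal J'$, its poles are simple and lie at $0$ and $\infty$. By Lemma 1, the same holds for all $t\in\mathcal T$. Thus
$$W(t)=W_0+zW_1+z^{-1}\overline{W_1},\qquad W_1\ne0 .$$

Orthogonality gives $W_1W_1^T=0$, so $W_1$ has rank one by (N1). Hence $W_1N=0$ for some real unit vector $N$. Then $WN$ does not depend on $z$, and it equals $N$ because $W=I$ at $z=1$.

On $N^\perp$, the matrix $W$ acts by a nonconstant Laurent polynomial of degree at most one. This polynomial has modulus one on the circle, so it is a monomial. It equals $1$ at $z=1$, so it is $z^{\pm1}$. Choosing the sign of $N$, we obtain
$$W(t)=\operatorname{Rot}(N(t),\theta)\qquad(t\in\mathcal T).$$
The vector $N$ is $C^1$, since $[N]_\times=\partial_\theta W|_{\theta=0}$.

Substitute this into (5)–(6) and let $\theta\to-\psi$, so that $|\lambda|\to\infty$. The terms of order $\lambda^2$ give $d_1\times(d_1\times p)=0$, that is, $p\times d_1=0$. The equations then take the form (11). Its terms of order $\lambda$ give
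$$D_2=\operatorname{Rot}(N,\psi)D_1,\qquad B_2=\operatorname{Rot}(N,\psi)B_1 .$$
Finally, differentiate (11) in $\theta$ at $0$, where $\lambda=0$ and $\lambda'=-1$. This gives $\dot N=D_1-D_2$ and $f\times N=B_1-B_2$. The motion is a bicycle motion, and Theorem 1 is proved. ∎

### Appendix F: Proofs for the Examples

**1) Corollary 1.** The angular velocity $\omega_1$ takes two distinct values on a line through the origin, so (A3) holds.

Suppose that $C\xi_2=\xi_1$ on the interval of free rotation. Differentiating gives $C(\omega_2\times\xi_2)=\omega_1\times\xi_1$. Choose a constant $\alpha$ that is orthogonal to $\xi\times\xi_1$ and not parallel to $\xi_1$. Then $(C^T\alpha)\cdot(\omega_2\times\xi_2)=0$, and free rotation gives $\alpha\times\xi_1=0$, a contradiction. So the motion is not hinged on that interval, and (A2) holds.

If the state is not locally observable, then by (∗) neither is the orientation. Since $\omega_1$ stays on a line, Lemma 6(ii) forces $S=\emptyset$. By Step 3, the motion is single-axis with $n=1$. Its axis is $\pm\xi$, because $\omega_1\not\equiv0$. The converse follows from Table I. ∎

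**2) Section VI-C.** Both agents rotate freely on $\mathcal T$. So (A2) and (A3) hold, and the motion is not single-axis.

Suppose that it is a bicycle motion. Theorem 1(c) and Table I give $d_1=d_2=0$. Then $N$ is constant, and $c_2\ne0$ by (A1).

Hence, whether the motion is hinged or a bicycle motion, we have $R_2b_2=GR_1b_1$ for a constant rotation $G$ and nonzero constant vectors $b_1,b_2$. Differentiating gives
$$R_2(\omega_2\times b_2)=GR_1(\omega_1\times b_1).$$
This is a nontrivial linear relation, with $C^r$ coefficients, among the six components of $(\omega_1,\omega_2)$. Appendix B with $m=6$ excludes it almost surely. By Theorem 1(b), the full state is locally observable. ∎

## References

[1] W. Lai, R. Guo, and K. J. Wu, "Dual-IMU state estimation for relative localization of two mobile agents," in *Proc. IEEE ICRA*, 2024; arXiv:2402.18394.

[2] R. Hermann and A. J. Krener, "Nonlinear controllability and observability," *IEEE Trans. Automatic Control*, vol. 22, no. 5, 1977.

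[3] A. Martinelli, "Closed-form solution to cooperative visual-inertial structure from motion," arXiv:1802.08515, 2018.

[4] K. J. Wu, C. X. Guo, G. Georgiou, and S. I. Roumeliotis, "VINS on wheels," in *Proc. IEEE ICRA*, 2017.

[5] J. Kelly, P. T. Kyaw, and M. Giamou, "Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays," arXiv:2607.03699, 2026.

[6] M. Kok, K. Eckhoff, I. Weygers, and T. Seel, "Observability of the relative motion from inertial data in kinematic chains," *Control Engineering Practice*, vol. 125, 105206, 2022.

[7] A. Melis, T. Bouazza, S. Berkane, and T. Hamel, "Relative pose-velocity estimation using dual IMU measurements and relative position sensing," arXiv:2605.13031, 2026.

[8] G. Bor, M. Levi, R. Perline, and S. Tabachnikov, "Tire tracks and integrable curve evolution," *Int. Math. Res. Notices*, 2020; arXiv:1705.06314.

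[9] C.-L. Terng and K. Uhlenbeck, "Bäcklund transformations and loop group actions," *Comm. Pure Appl. Math.*, vol. 53, 2000.

[10] H. J. Sussmann, "Orbits of families of vector fields and integrability of distributions," *Trans. Amer. Math. Soc.*, vol. 180, 1973.

[11] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
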